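# Low-Redundancy Encoders for Hyperdimensional Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperdimensional computing (HDC) classifies an encoded input by comparing it with one binary prototype per class. Yan, Wang, Tang and Wong showed that, for two linearly separable classes in the $m$-dimensional ball, the worst-case accuracy of binary prototypes is only $\frac12+\Theta(1/\sqrt{\log m})$. However, their hard task is tailored to the coordinate axes, which an encoder is free to change. In this paper, we ask how much accuracy the best linear encoder into $d\ge m$ dimensions can recover. Let $\ell=\log_2\frac{2d}{d-m+1}$. We prove that every such encoder has worst-case accuracy at most $\frac12+O(\ell^{-1/2})$, and we construct encoders that reach $\frac12+\Omega((\ell+\log^*d)^{-1/2})$. The bounds match whenever $d-m\le d/2^{\log^*d}$. Thus no change of basis improves the order of the advantage over guessing, but a vanishing fraction of extra dimensions does. For instance, with $m/\log m$ extra dimensions the optimal advantage is $\Theta(1/\sqrt{\log\log m})$, while a random isometric encoder stays at $O(1/\sqrt{\log m})$. Both of our main bounds extend to multi-bit prototypes.

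**Keywords:** Hyperdimensional computing · Binary prototypes · Frame quantization.

## 1 Introduction

*Hyperdimensional computing* (HDC) maps each input to a hypervector and stores one low-precision prototype for each class [15]. With binary prototypes, a class costs one bit per dimension and its score needs only additions. The dimension therefore governs the cost of the classifier.

Binary prototypes also lose accuracy. Yan, Wang, Tang and Wong [17] computed the worst-case loss exactly for two classes separated by a hyperplane through the centre of a ball. As the dimension grows, the accuracy tends to $1/2$. Their hardest hyperplane has the normal

$$
\theta=(1,\ \sqrt2-1,\ \sqrt3-\sqrt2,\ \dots),
$$

whose energy is spread over logarithmically many scales. A difference of two binary prototypes can capture the energy of only a bounded number of these scales.

In that analysis the data fill the whole hypervector space, so the task changes when the dimension does. In this paper, we hold the data fixed and optimize the encoder instead. **Can a linear encoder remove the hard tasks, and how many extra dimensions does it need?** A rotation merely moves the hard tasks. A general matrix is a more serious candidate, because cancellations between nearly parallel rows produce vectors of many different lengths. At the other extreme, Kashin's theorem [8] implies that a constant fraction of extra dimensions gives a constant advantage over guessing. We determine what happens between these cases, up to an iterated logarithm.

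Our contributions are the following:

- We bound the accuracy of every linear encoder, with no assumption on its conditioning. Geometrically, for any $(1+o(1))m$ vectors in $\mathbb R^m$, some direction is almost orthogonal to all their signed subset sums. The linear redundancy in Kashin's theorem is therefore necessary for this problem.
- We construct encoders that attain this bound up to a constant factor, for every redundancy from $0$ to $d/2^{\log^*d}$.
- We show that random isometric encoders, the usual source of Kashin representations, are far from optimal at low redundancy.

*Organisation.* Section 2 sets up the model. Section 3 gives the upper bound and the construction. Section 4 draws consequences and compares them with earlier work. Section 5 discusses the remaining gap and random encoders. The lemmas are proved in the Appendix.

## 2 Background

The input $x$ is uniform on the unit ball of $\mathbb R^m$, where $m\ge2$. A task is a pair $R_1\ne R_2\in[0,1]^m$, and the label of $x$ is the index $i$ maximizing $R_i\cdot x$. Only the direction of $v=R_1-R_2$ matters, and every direction occurs.

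An *encoder* is a nonzero matrix $W\in\mathbb R^{d\times m}$, fixed before the task is known. Given the task, the classifier chooses prototypes $\hat R_1,\hat R_2\in\{0,\dots,q\}^d$. It predicts the index maximizing $\hat R_i\cdot Wx$, with ties counted as errors. Binary prototypes correspond to $q=1$. The worst-case advantage over guessing is

$$
\mathrm{Adv}_q(W)=\inf_{R_1,R_2}\ \sup_{\hat R_1,\hat R_2}\Pr[\text{the prediction is correct}]-\frac12 .
$$

We write $\mathrm{Adv}_q(m,d)$ for its supremum over $W$. The quantity $Acc^w_{2,d}$ of [17] is $\frac12+\mathrm{Adv}_1(I_d)$.

The difference $t=\hat R_1-\hat R_2$ ranges over $\Sigma_q^d$, where $\Sigma_q=\{-q,\dots,q\}$. We call the elements of $\Sigma_1^d$ *ternary*. Two homogeneous halfspaces at angle $\varphi$ agree with probability $1-\varphi/\pi$ [17, Lemma 1]. Writing $\|\cdot\|$ for the Euclidean norm, we obtain

$$
\mathrm{Adv}_q(W)=\frac{\arcsin\kappa}{\pi}\in\Big[\frac\kappa\pi,\frac\kappa2\Big],
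\qquad
\kappa=\min_{\|v\|=1}\ \max_{\substack{t\in\Sigma_q^d\\ W^\top t\ne0}}\frac{v\cdot W^\top t}{\|W^\top t\|}. \tag{1}
$$

If $W$ has rank less than $m$, then $\kappa=0$. We therefore assume $d\ge m$ and put

$$
r=d-m,\qquad \ell=\log_2\frac{2d}{r+1},\qquad b=\log_2(2q).
$$

We call $r$ the *redundancy*. Both $\ell$ and $b$ are at least 1. As usual, $\log^*d$ is the number of applications of $\log_2$ needed to bring $d$ to at most 1. Implied constants and the constants $c>0$ are absolute.

We use three known results.

**Counting.** A family $F\subseteq\Sigma^n$ *shatters* $T\subseteq[n]$ if there are symbols $\beta_i\ne\beta_i'$ such that every element of $\prod_{i\in T}\{\beta_i,\beta'_i\}$ is the restriction of a member of $F$. Haussler and Long [7] proved that, if $F$ shatters no set of size greater than $D$, then

$$
|F|\le\sum_{i\le D}\binom ni\binom{|\Sigma|}{2}^i. \tag{2}
$$

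**Spherical caps** [2, Lemma 2.2]. For a uniform unit vector $v\in\mathbb R^p$ and a fixed $y\in\mathbb R^p$,

$$
\Pr\big[\,|v\cdot y|>\delta\|y\|\,\big]\le2e^{-p\delta^2/2}. \tag{3}
$$

**Euclidean sections** (Kashin [8], Garnaev and Gluskin [5]). For $1\le r<d$, there is a subspace of $\mathbb R^d$ of codimension $r$ on which $\|w\|_1\ge c\sqrt{r/\ln(ed/r)}\,\|w\|$. Taking an isometry $W$ onto this subspace and $t=\operatorname{sgn}(Wv)$ in (1) gives

$$
\mathrm{Adv}_1(m,d)=\Omega\bigg(\sqrt{\frac{r/d}{\ln(ed/r)}}\bigg). \tag{4}
$$

## 3 Extra dimensions are necessary

We first show that the loss found in [17] occurs in every coordinate system, and that it persists with $o(m)$ additional coordinates. We then design an encoder that makes nearly the best use of each additional coordinate.

### 3.1 Redundancy-accuracy analysis

**Theorem 1.** *For all $d\ge m$ and $q\ge1$, every encoder $W\in\mathbb R^{d\times m}$ satisfies*

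$$
\mathrm{Adv}_q(W)\le17\sqrt{b/\ell}.
$$

The number of available classifiers does not explain this bound. For large $m$, one can place $3^m$ directions so that every direction is within $20^\circ$ of one of them [16].

Instead, we look for an analogue of $\theta$. For the identity encoder, the scale of $t$ is the size of its support. For a general encoder, we measure scale by the number of coordinates shattered by vectors whose images are no longer than that of $t$.

*Proof.* We may assume that $A=W^\top$ has rank $m$. Let $a_1,\dots,a_d$ be its columns. For $T\subseteq[d]$, let $P_T$ be the orthogonal projection onto

$$
V_T=\{v\in\mathbb R^m: v\cdot a_i=0\text{ for all }i\notin T\},
$$

and define

$$
\rho(n)=\min_{|T|=n}\ \sum_{i\in T}\|P_Ta_i\|^2 .
$$

Put $\Lambda=4q^2$ and $n_k=2(r+1)\Lambda^k$. Let $L$ be the number of integers $k\ge0$ with $n_k\le d$. Since $n_L>d$, we have $\ell<2+2bL$. If $L=0$, the theorem is trivial. Otherwise $\ell\le4bL$.

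For $0\le k<L$, let $\sigma_k=\sqrt{\rho(n_k)}$. By Lemma 1, these numbers are positive and $\sigma_{k+1}\ge2q\sigma_k$. Lemma 2 provides unit vectors $v_0,\dots,v_{L-1}$ such that every $t\in\Sigma_q^d$ satisfies

$$
|v_k\cdot At|\le2q\sigma_k, \tag{5}
$$

$$
|v_k\cdot At|\le\delta_{k-j}\|At\|\qquad\text{if }j<k\text{ and }\|At\|<\sigma_j/2, \tag{6}
$$

where $\delta_h=\sqrt{20h\ln\Lambda/\Lambda^h}$.

Fix $t$. Let $j$ be the least index with $\|At\|<\sigma_j/2$, and set $j=L$ if there is none. We split $\sum_k|v_k\cdot At|$ into three parts.

- For $k\le j-2$, inequality (5) gives $|v_k\cdot At|\le\sigma_{k+1}$. If there are any such terms, their sum is at most $2\sigma_{j-1}\le4\|At\|$.
- The terms with $k\in\{j-1,j\}$ contribute at most $2\|At\|$.
- For $k>j$, we use (6). Since $\Lambda\ge4$, we have $\sum_{h\ge1}\delta_h\le\sqrt{20\ln4}\sum_{h\ge1}h2^{-h}<11$.

Thus $\sum_k|v_k\cdot At|\le17\|At\|$ for every $t$.

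With independent random signs, $\mathbb E\|\sum_k\pm v_k\|^2=L$. Hence some $v=\sum_k\pm v_k$ has $\|v\|\ge\sqrt L$. This task shows that $\kappa\le17/\sqrt L\le34\sqrt{b/\ell}$, and (1) completes the proof. ∎

### 3.2 Low-redundancy encoder design

**Theorem 2.** *For all $d\ge m$, there is an encoder $W\in\mathbb R^{d\times m}$ with orthonormal columns such that, for every $q\ge1$,*

$$
\mathrm{Adv}_q(W)\ge\frac{c}{\sqrt{\ell/b+\log^*d}} .
$$

Adding an element of $N=\ker W^\top$ to $t$ does not change the classifier. We design $N$ so that sparse vectors with entries on many scales are approximately congruent to ternary vectors. This takes two steps, which are justified by Lemmas 3 and 4.

**Flattening.** For $0<\varepsilon\le1$, there is a subspace $N_0\subseteq\mathbb R^d$ of dimension at most $\varepsilon d/2$ with the following property. For every integer $j\ge0$, each $y$ with $|\operatorname{supp}y|\le d/2^j$ is congruent modulo $N_0$ to some $y'$ with

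$$
|\operatorname{supp}y'|\le2^j|\operatorname{supp}y|,
\qquad
\|y'\|_\infty\le\frac{4(j+4)^3}{\sqrt{\varepsilon2^j}}\,\|y\|_\infty . \tag{7}
$$

**Carrying.** For each integer $M\ge100$, there is a subspace $N(M)\subseteq\mathbb R^d$ of dimension at most $d/M$ with the following property. Each $z\in\mathbb Z^d$ with

$$
\|z\|_\infty\le M,\qquad|\operatorname{supp}z|\le d/M^{64} \tag{8}
$$

is congruent modulo $N(M)$ to a ternary vector.

Flattening reduces the range of the entries to a power of its logarithm, and carrying removes what remains. Together they allow one ternary vector to cover an exponentially long range of magnitudes.

*Proof of Theorem 2.* Suppose first that $r\ge1$, and put $\varepsilon=r/d$. For $g\ge1$, define

$$
\alpha_1=40+\lceil\log_2(1/\varepsilon)\rceil,\qquad
\alpha_{g+1}=2^{\alpha_g},\qquad
M_g=2^{6\alpha_g},\qquad
H_g=M_g^{32}.
$$

The space $N_0+\sum_gN(M_g)$ has dimension at most $\varepsilon d/2+2d/M_1\le r$. Enlarge it to a space $N$ of dimension $r$. Let the columns of $W$ be an orthonormal basis of $N^\perp$, and let $P=WW^\top$.

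Given a task $v$, put $w=Wv$ and rescale so that $\|w\|^2=d$. Then $v\cdot W^\top t=w\cdot t$ and $\|W^\top t\|=\|Pt\|$.

The coordinates with $|w_i|<1/\sqrt2$ contribute at most $d/2$ to $\|w\|^2$. We partition the other coordinates into two kinds of groups:

- A *low group* consists of those $i$ with $|w_i|<H_1$ and $\tau\le|w_i|<2q\tau$, where $\tau=(2q)^k/\sqrt2$ for an integer $k\ge0$.
- A *high group* consists of those $i$ with $H_g\le|w_i|<H_{g+1}$, for some $g\ge1$.

Since $\log_2H_1=192\alpha_1\le192(41+\ell)$, there are $O(1+\ell/b)$ nonempty low groups. A nonempty high group has $\alpha_g\le H_g\le\sqrt d$, so there are at most $\log^*d$ of them. The total number of groups is therefore $Q=O(\ell/b+\log^*d)$.

Let $w_G$ denote $w$ with the entries outside $G$ set to zero. Some group $G$ has $\|w_G\|^2\ge d/(2Q)$. It suffices to find $t\in\Sigma_q^d$ with

$$
\frac{w\cdot t}{\|Pt\|}\ge\frac{\|w_G\|}{2}, \tag{9}
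$$

because this gives $\kappa\ge1/\sqrt{8Q}$ in (1).

*Low groups.* Set $t_i=\operatorname{sgn}(w_i)\min\{q,\lfloor|w_i|/\tau\rfloor\}$ on $G$, and $t_i=0$ elsewhere. On $G$ we have $|w_i|/2\le\tau|t_i|\le|w_i|$. Hence $\tau\,w\cdot t\ge\|w_G\|^2/2$ and $\tau\|Pt\|\le\|w_G\|$, which gives (9).

*High groups.* Put $y=w_G/H_g$, so that $\|y\|^2\le d/M_g^{64}$. The nonzero entries of $y$ satisfy $1\le y_i^2<H_{g+1}^2=2^J$, where $J=384\cdot2^{\alpha_g}$.

For $0\le j<J$, let $S_j=\{i:2^j\le y_i^2<2^{j+1}\}$. Then $|S_j|\le d/2^j$. Apply (7) to $y_{S_j}$ with parameter $j$, and add the results. We obtain $y'\equiv y\pmod N$ with

$$
|\operatorname{supp}y'|\le\sum_j2^j|S_j|\le\|y\|^2,
\qquad
\|y'\|_\infty\le\frac{6(J+4)^4}{\sqrt\varepsilon}\le2^{40}\cdot2^{4\alpha_g}\cdot2^{\alpha_g}\le M_g .
$$

Round $y'$ to an integer vector $z$, taking $z_i=\lceil y'_i\rceil$ if $w_i\ge0$ and $z_i=\lfloor y'_i\rfloor$ otherwise. The error $\eta=z-y'$ satisfies

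$$
w\cdot\eta\ge0,\qquad\|\eta\|^2\le|\operatorname{supp}y'|\le\|y\|^2 .
$$

The vector $z$ satisfies (8) with $M=M_g$. So there is a ternary $t$ with $t\equiv z\equiv y+\eta\pmod N$. Since $w\perp N$,

$$
w\cdot t\ge w\cdot y=\|w_G\|\,\|y\|>0,
\qquad
\|Pt\|\le\|y+\eta\|\le2\|y\| .
$$

This proves (9).

If $r=0$, take $W=I$ and use only low groups, omitting the condition $|w_i|<H_1$. Since $|w_i|\le\sqrt d$, there are $O(1+\ell/b)$ of them, and the same argument applies. ∎

## 4 Results

### 4.1 A case study of binary prototypes

We now take $q=1$. The case $r=0$ shows that the decay found in [17] does not depend on the data being isotropic.

**Corollary 1.** *Suppose that the hypervectors are uniform on a centred ellipsoid in $\mathbb R^d$, or follow a nondegenerate centred Gaussian law. Then there is a linearly separable task on which every pair of binary prototypes has accuracy at most $\frac12+17/\sqrt{\log_2(2d)}$.*

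*Proof.* The hypervectors have the form $Wx$, with $W$ invertible and $x$ spherically symmetric. Linear tasks on $x$ are linear tasks on $Wx$, and only the direction of $x$ affects the outcome. Apply Theorem 1 with $m=d$. ∎

The two theorems also locate the redundancy at which extra dimensions begin to help.

**Corollary 2.** *The optimal advantage has the following properties. In (b) and (c), $d=d(m)$ and $m\to\infty$.*

*(a) If $r\le d/2^{\log^*d}$, then $\mathrm{Adv}_1(m,d)=\Theta(\ell^{-1/2})$.*

*(b) The ratio $\mathrm{Adv}_1(m,d)/\mathrm{Adv}_1(I_m)$ tends to infinity if and only if $r\ge m^{1-o(1)}$.*

*(c) $\mathrm{Adv}_1(m,d)$ stays bounded away from zero if and only if $r=\Omega(m)$.*

*Proof.* In (a) we have $\ell\ge\log^*d$, so Theorems 1 and 2 match.

For (b), recall from [17] that $\mathrm{Adv}_1(I_m)=\Theta(1/\sqrt{\log m})$. When $d\ge2m$, the advantage is $\Theta(1)$ by (4). When $d\le2m$, the theorems show that the ratio diverges exactly when $\ell=o(\log m)$, that is, when $r\ge m^{1-o(1)}$.

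In (c), sufficiency is (4) and necessity is Theorem 1. ∎

For general $q$, the same comparison gives $\mathrm{Adv}_q(m,d)=\Theta(\sqrt{b/\ell})$ whenever $\ell\ge b\log^*d$.

### 4.2 Comparison with earlier work

Table 1 compares the optimum with the better of two earlier guarantees: the identity encoder of [17], padded with zeros, and the bound (4).

**Table 1.** Order of the worst-case advantage of binary prototypes.

| Redundancy $r$ | Earlier guarantee | Optimum over all linear encoders |
|---|---|---|
| $0\le r\le m^{0.99}$ | $(\log m)^{-1/2}$ | $(\log m)^{-1/2}$ |
| $m/2^{\sqrt{\log m}}$ | $(\log m)^{-1/2}$ | $(\log m)^{-1/4}$ |
| $m/\log m$ | $(\log m)^{-1/2}$ | $(\log\log m)^{-1/2}$ |
| $m$ | $1$ | $1$ |

The closest upper bound after [17] is due to Zadeh and Constantinides [18]. They showed that the worst-case cosine is $O(1/\sqrt{\log d})$ for every fixed scalar alphabet, and they compared the constants of different number formats. Their argument also uses a harmonic vector in an orthonormal basis. Sao et al. [12] point out that no square orthogonal transform flattens every vector. We know of no earlier bound like Theorem 1 for non-orthogonal or redundant systems.

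On the constructive side, Lyubarskii and Vershynin [9] turned Kashin's theorem into a quantization algorithm. Saha, Pilanci and Goldsmith [11] applied such embeddings to linear models. The constants in these representations deteriorate polynomially in $d/r$, whereas the dependence in Theorem 2 is logarithmic.

Dilworth et al. [4] and Casazza et al. [3] studied quantized coefficients for general bases and frames in Banach spaces. They ask when integer combinations with a fixed step size form a net. In our problem each combination may be rescaled freely, since only its direction matters.

Several of our tools are borrowed. The idea of adding one hard vector per scale comes from the harmonic vector of [17]. Shattering arguments are classical in Banach space geometry; see, for example, [14]. Lemma 3 combines random concentrators [10] with the standard low-rank approximation of the identity matrix [1]. It is related to the spreading of vectors by expanders in [6]. Lemma 4 uses a sparse parity-check graph and a peeling argument, as is common for expander codes [13].

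## 5 Discussion

### 5.1 Limitations of the analysis

Our bounds do not match everywhere. When $d/r$ tends to infinity so slowly that $\ell=o(\log^*d)$, they differ by a factor of at most $O(\sqrt{\log^*d})$ for binary prototypes. We do not know whether the term $\log^*d$ can be removed. The constants in Theorem 2 are also too large for practical use.

As in the theoretical model of [17], hypervectors are real and prototypes are chosen optimally. Theorem 1 therefore applies to every training rule, including the majority rule. Theorem 2 does not assert that the majority rule finds the good prototypes. We make no claim about nonlinear encoders.

### 5.2 Further discussion of random encoders

HDC encoders are usually random, and random subspaces attain the Garnaev–Gluskin bound. One might therefore expect them to be optimal here. However, our construction relies on long ternary vectors $t$ with short images $W^\top t$, and a random isometry has none.

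**Proposition 1.** *Let $m\le d\le2m$, and let $W$ be uniformly random among the $d\times m$ matrices with orthonormal columns. With probability at least $0.9-2(3/4)^d$,*

$$
\mathrm{Adv}_1(W)=O\Big(\sqrt{r/d}+1/\sqrt{\log d}\Big).
$$

*Proof.* Let $P=WW^\top$. For a fixed unit vector $y$, the variable $\|Py\|^2$ is distributed as $X_m/X_d$, where $X_k$ is the sum of the first $k$ squares in a sequence of independent standard Gaussians. Chernoff bounds give

$$
\Pr[X_d\ge8d]\le(\sqrt2e^{-2})^d\le4^{-d},
\qquad
\Pr[X_m\le2^{-10}m]\le(2^{-10}e)^{m/2}\le4^{-d}.
$$

Hence $\Pr[\|Py\|<2^{-7}]\le2\cdot4^{-d}$.

Let $\theta_i=\sqrt i-\sqrt{i-1}$ for $i\le d$. Except with probability $2(3/4)^d$, we have $\|Py\|\ge2^{-7}\|y\|$ for $y=\theta$ and for every ternary $y$. By Markov's inequality, $\|\theta-P\theta\|^2\le10(r/d)\|\theta\|^2$ with probability at least $0.9$.

A ternary $t$ with $s$ nonzero entries has $\theta\cdot t\le\theta_1+\dots+\theta_s=\|t\|$. On the events above, it follows that

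$$
\frac{P\theta\cdot t}{\|P\theta\|\,\|Pt\|}
\le2^{14}\,\frac{\theta\cdot t+\|\theta-P\theta\|\,\|t\|}{\|\theta\|\,\|t\|}
\le2^{14}\Big(\frac1{\|\theta\|}+\sqrt{10r/d}\Big)
$$

whenever the left side is positive. Since $\|\theta\|^2\ge\frac14\ln d$, the task $v=W^\top\theta$ proves the claim. ∎

## 6 Conclusion

We studied the worst-case accuracy of binary prototypes when the data are fixed and the linear encoder is optimized. Without extra dimensions, the identity encoder is optimal up to a constant factor in the advantage. An unbounded improvement requires $m^{1-o(1)}$ extra dimensions, and a constant advantage requires $\Omega(m)$. Both amounts suffice. For redundancy $r\le d/2^{\log^*d}$, the optimal advantage has order $1/\sqrt{\log(2d/(r+1))}$.

## A Appendix

### A.1 Proofs of the lemmas for Theorem 1

We keep the notation of Section 3.1. Note that $\dim V_T\ge m-(d-|T|)=|T|-r$. Also, $P_TAt=\sum_{i\in T}t_iP_Ta_i$ depends only on the restriction of $t$ to $T$.

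**Lemma 1.** *The ratio $\rho(n)/n$ is nondecreasing, and it is positive for $n>r$. Moreover, the family*

$$
F_n=\big\{t\in\Sigma_q^d:\|At\|<\tfrac12\sqrt{\rho(n)}\big\}
$$

*shatters no set of $n$ coordinates.*

*Proof.* If $|T|>r$, then $V_T\ne\{0\}$. The $a_i$ span $\mathbb R^m$, so $P_Ta_i\ne0$ for some $i$, necessarily in $T$. This proves positivity.

Let $T$ attain $\rho(n)$, and let $n'\le n$. Let $T'\subseteq T$ consist of the $n'$ indices with the smallest values of $\|P_Ta_i\|$. Since $V_{T'}\subseteq V_T$,

$$
\rho(n')\le\sum_{i\in T'}\|P_{T'}a_i\|^2\le\sum_{i\in T'}\|P_Ta_i\|^2\le\frac{n'}{n}\rho(n).
$$

Finally, suppose that $F_n$ shatters a set $T$ of size $n$, using symbols $\beta_i\ne\beta_i'$. Choose $\xi_i\in\{\beta_i,\beta_i'\}$ independently and uniformly. Every outcome extends to a member of $F_n$, so $\|\sum_{i\in T}\xi_iP_Ta_i\|^2<\rho(n)/4$ for every outcome. But each $\xi_i$ has variance at least $1/4$, so

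$$
\mathbb E\Big\|\sum_{i\in T}\xi_iP_Ta_i\Big\|^2\ge\frac14\sum_{i\in T}\|P_Ta_i\|^2\ge\frac{\rho(n)}4 .
$$

This is a contradiction. ∎

**Lemma 2.** *For each $0\le k<L$, there is a unit vector $v_k$ satisfying (5) and (6) for all $t\in\Sigma_q^d$.*

*Proof.* Let $T$ attain $\rho(n_k)$. Then $p=\dim V_T\ge n_k-r\ge n_k/2$. Choose a uniform unit vector $v\in V_T$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big(\sum_{i=1}^d|v\cdot a_i|\Big)^2\le n_k\sum_{i\in T}\mathbb E(v\cdot a_i)^2=\frac{n_k\sigma_k^2}{p}\le2\sigma_k^2 .
$$

With probability at least $1/2$, we therefore have $\sum_i|v\cdot a_i|\le2\sigma_k$, which implies (5).

Fix $j<k$ and put $h=k-j$. We have $\binom{2q+1}{2}\le\Lambda$. By Lemma 1 and (2), the number of restrictions to $T$ of members of $F_{n_j}$ is at most

$$
\Big(\frac{e\,n_k\Lambda}{n_j}\Big)^{n_j}=(e\Lambda^{h+1})^{n_j}\le\Lambda^{3hn_j}.
$$

Each restriction determines $y=P_TAt$, and this vector satisfies $v\cdot At=v\cdot y$ and $\|y\|\le\|At\|$. By (3),

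$$
\Pr\big[\,|v\cdot y|>\delta_h\|y\|\,\big]\le2e^{-n_k\delta_h^2/4}=2\Lambda^{-5hn_j}.
$$

Since $n_j\ge2$, the probability that (6) fails for some $j$ and $t$ is at most $2\sum_{h\ge1}4^{-4h}<1/2$. Hence some $v$ satisfies both conditions. ∎

### A.2 Proofs of the lemmas for Theorem 2

Both proofs use the following random bipartite graph $\mathcal G(\Delta,u)$. One side is the set $[d]$ of coordinates. The other side consists of $\Delta$ layers of $u$ *buckets* each. Every coordinate independently joins one uniformly chosen bucket in each layer. We treat a bucket as the set of its neighbours, but different buckets remain distinct vertices even if these sets coincide.

**Lemma 3 (Flattening).** *For $0<\varepsilon\le1$, there is a subspace $N_0$ of dimension at most $\varepsilon d/2$ such that, for every integer $j\ge0$, each $y$ with $|\operatorname{supp}y|\le d/2^j$ is congruent modulo $N_0$ to a vector $y'$ satisfying (7).*

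*Proof.* Only the values of $j$ with $2^j\le d$ matter. For each of them, put $n=2^j$, $\Delta=j+4$ and $u=\lceil d/n\rceil$.

*Choosing the graph.* Fix a set of $s\le u$ buckets of $\mathcal G(\Delta,u)$. By the arithmetic-geometric mean inequality, it contains all the buckets of a given coordinate with probability at most $(s/(\Delta u))^\Delta$. So the probability that some $s$ coordinates have at most $s$ neighbours is at most

$$
\bigg[\frac{ed}{s}\cdot\frac{e\Delta u}{s}\Big(\frac{s}{\Delta u}\Big)^{\Delta}\bigg]^s
\le\big[e^2n\Delta^{1-\Delta}\big]^s\le8^{-s}.
$$

These probabilities sum to less than 1. By Hall's theorem, we may fix a graph in which every set of at most $u$ coordinates can be matched to distinct buckets.

Cut each bucket into as few *pieces* of size at most $n$ as possible. Each layer then has at most $u+d/n\le3d/n$ pieces.

*Choosing the subspace.* Put

$$
k=\Big\lfloor\frac{\varepsilon n}{2\Delta^3}\Big\rfloor,\qquad\mu=\frac{4\Delta^2}{\sqrt{\varepsilon n}} .
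$$

For each piece $U$, we choose a matrix $\Gamma_U\in\mathbb R^{U\times U}$ of rank at most $k$ such that all entries of $I-\Gamma_U$ have absolute value at most $\mu$.

If $k=0$, then $\mu>1$ and we take $\Gamma_U=0$. Otherwise, take the Gram matrix of $|U|$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. Its diagonal entries equal 1. Since $k\ge\varepsilon n/(4\Delta^3)$, Hoeffding's inequality bounds the probability of an off-diagonal violation by $n^2e^{-k\mu^2/2}\le n^2e^{-2\Delta}<1$.

Let $N_0$ be spanned by the columns of all these matrices, for all $j$, extended by zeros to $\mathbb R^d$. Then

$$
\dim N_0\le\sum_j\Delta\cdot\frac{3d}{n}\cdot\frac{\varepsilon n}{2\Delta^3}
\le\frac{3\varepsilon d}{2}\sum_{j\ge0}\frac1{(j+4)^2}\le\frac{\varepsilon d}{2}.
$$

*Flattening a vector.* Given $j$ and $y$, match the support of $y$ to distinct buckets in the graph for $j$. Let $U_i$ be the piece containing $i$ in its matched bucket. With $\mathbf e_i$ the standard basis vectors, put

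$$
y'=\sum_{i\in\operatorname{supp}y}y_i\,(I-\Gamma_{U_i})\mathbf e_i .
$$

Then $y'-y\in N_0$, and each summand has at most $n$ nonzero entries. Every coordinate lies in $\Delta$ pieces, and each piece is used at most once. Hence $\|y'\|_\infty\le\Delta\mu\|y\|_\infty$, which proves (7). ∎

**Lemma 4 (Carrying).** *For every integer $M\ge100$, there is a subspace $N(M)$ of dimension at most $d/M$ such that each $z\in\mathbb Z^d$ satisfying (8) is congruent modulo $N(M)$ to a ternary vector.*

*Proof.* If $d<M^{64}$, only $z=0$ satisfies (8), and we take the zero subspace. Otherwise, put $\Delta=M+2$ and $u=\lfloor d/(2M^2)\rfloor\ge d/(4M^2)$. The graph $\mathcal G(\Delta,u)$ has at most $d/M$ buckets. We let $N(M)$ be the span of their indicator vectors, for a suitable outcome of the graph.

*Small subgraphs are sparse.* Let $1\le k\le10d/M^{64}$, so that $k/u\le M^{-60}$. Put $f=\lceil21k/20\rceil$. There are at most $(2ed/k)^k$ sets of $k$ vertices. Each has at most $k^2/4$ possible edges, so there are at most $k^f$ ways to select $f$ of them. Any $f$ specified edges are all present with probability at most $u^{-f}$. Thus the probability that some $k$ vertices span at least $21k/20$ edges is at most

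$$
\Big(\frac{2ed}{k}\Big)^k\Big(\frac ku\Big)^{21k/20}
=\bigg[\frac{2ed}{u}\Big(\frac ku\Big)^{1/20}\bigg]^k
\le\Big(\frac{8e}{M}\Big)^k\le4^{-k}.
$$

These probabilities sum to less than 1. Fix a graph in which none of these events occurs.

*Finding free buckets.* Let $S$ be a set of $s$ coordinates, where $1\le s\le d/M^{64}$, and let $i\in S$. Call a bucket $U\ni i$ *free for $(i,S)$* if $U\setminus\{i\}$ is disjoint from $S$ and from every other bucket that meets $S$. We claim that some $i\in S$ has at least $M$ free buckets.

Suppose not. Then we can select three non-free buckets $U$ for every $i\in S$. Each selection has a witness of one of two forms:

- a path $i,U,p$ with $p\in S\setminus\{i\}$;
- a walk $i,U,p,U',i'$ with $p\notin S$, $U'\ne U$ and $i'\in S$.

The union of these witnesses is a subgraph with $k\le10s$ vertices. Its vertices in $S$ have degree at least 3, and all its other vertices have degree at least 2. It therefore has at least $k+s/2\ge21k/20$ edges. This contradicts the choice of the graph and proves the claim.

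*Carrying the entries.* Apply the claim repeatedly, removing one coordinate at a time. This orders $\operatorname{supp}z$ as $i_1,\dots,i_s$ so that $i_\nu$ has at least $M$ free buckets with respect to $S_\nu=\{i_\nu,\dots,i_s\}$. Choose a collection $\mathcal U_\nu$ of $|z_{i_\nu}|$ of them, and put

$$
t=z-\sum_{\nu}\operatorname{sgn}(z_{i_\nu})\sum_{U\in\mathcal U_\nu}\mathbf 1_U
=-\sum_{\nu}\operatorname{sgn}(z_{i_\nu})\sum_{U\in\mathcal U_\nu}\mathbf 1_{U\setminus\{i_\nu\}} .
$$

The first expression shows that $t-z\in N(M)$. It remains to check that the sets in the second expression are pairwise disjoint.

Take $U\in\mathcal U_\nu$ and $U'\in\mathcal U_{\nu'}$, with $\nu\le\nu'$ and $(\nu,U)\ne(\nu',U')$. If $U=U'$, then $\nu<\nu'$, so $U\setminus\{i_\nu\}$ contains $i_{\nu'}\in S_\nu$. This is impossible because $U$ is free. Hence $U'$ is another bucket meeting $S_\nu$, and it is disjoint from $U\setminus\{i_\nu\}$. Therefore $t$ is ternary. ∎
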